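# OPTIMAL ESTIMATION OF A PRINCIPAL COMPONENT WITH LIMITED MEMORY AND PASSES IN A LARGE DIMENSIONAL SINGLE-SPIKE MODEL

Claude

*Autonomous unpublished manuscript*

*Abstract:* Consider $n$ Gaussian observations in dimension $N$, with $N/n\to\gamma$, whose covariance is the identity plus one spike. The coordinates of the spike are i.i.d. from a fixed sub-Gaussian law, which may put most of its mass at zero. This paper bounds the accuracy of every procedure that makes $P$ passes over the data with $B\ge N$ bits of memory, when $P^2B=o(N^2)$. Computation is unrestricted. Asymptotically, in angle and in coordinatewise loss, no such procedure does better than observing the spike in white noise, at the signal-to-noise ratio given by the fixed point of approximate message passing. For bounded laws, and all but countably many spike sizes, the bound is approached up to a global sign with $O(\log N)$ passes and $O(N\log N)$ bits. In particular, if the law is centered and the population eigenvalue is below $1+\sqrt\gamma$, every such procedure is asymptotically orthogonal to the eigenvector. This holds even for sparse laws under which $O(N^2\log N)$ bits permit nearly exact recovery.

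*Key words and phrases:* Approximate message passing, memory lower bound, phase transition, sparse principal component analysis, statistical-computational gap.

## 1. Introduction

Principal component analysis (PCA) is well understood in the spiked covariance model of Johnstone (2001). Suppose that $N/n\to\gamma$, and that one population eigenvalue equals $\ell>1$ while the others equal one. The largest sample eigenvalue separates from the rest only when $\ell>1+\sqrt\gamma$ (Baik, Ben Arous and Péché (2005), Baik and Silverstein (2006)). Paul (2007) proved the corresponding transition for eigenvectors. The squared cosine between the sample and population eigenvectors tends to zero below the threshold, and to

$$\Big(1-\frac{\gamma}{(\ell-1)^2}\Big)\Big/\Big(1+\frac{\gamma}{\ell-1}\Big)\tag{1}$$

above it. He also showed that the error has a uniformly distributed direction. He noted the resemblance to a "signal plus noise" model and raised the question of its consequences for estimation.

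Structure in the eigenvector can help (Johnstone and Lu (2009)). When the coordinates are drawn from a known law, the best possible accuracy solves a scalar fixed point equation (see Miolane (2018)). For sufficiently sparse laws it is positive even below the threshold (Banks et al. (2018)), but the known estimators that achieve this take exponential time. The best known efficient method, approximate message passing (AMP), stops at the lowest stable solution of the same equation (Deshpande and Montanari (2014), Montanari and Venkataramanan (2021)). Lesieur, Krzakala and Zdeborová (2015, 2017) conjectured that no efficient method does better. The range of parameters in which the two solutions differ is called the hard phase.

The evidence for this conjecture concerns estimators of a prescribed form. Celentano, Montanari and Wu (2020) and Montanari and Wu (2024) proved that AMP is optimal among first order methods with Lipschitz updates and a fixed number of iterations. In the related symmetric model, Montanari and Wein (2025) proved its optimality among polynomials of fixed degree, and Sohn and Wein (2025) located the threshold for nontrivial estimation by polynomials of growing degree.

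A different approach limits the resources of a procedure and leaves its form arbitrary, as in Raz (2019). Dudeja and Hsu (2024) obtained tradeoffs among memory, passes and sample size for tensor PCA. Garg et al. (2026) showed that detecting a $k$-sparse spike requires $PBn$ to be at least of order $N^{0.99}/k$. Such bounds concern orders of magnitude, and do not distinguish $\ell<1+\sqrt\gamma$ from $\ell>1+\sqrt\gamma$. For unstructured spikes, Simchowitz, El Alaoui and Recht (2018) bounded the number of matrix-vector products needed, and Dey (2026) found the phase transition of Oja's algorithm. Unstructured spikes have no hard phase.

This paper proves the conjectured bound, with its exact constant, for all procedures with $B\ge N$ and $P^2B=o(N^2)$ in the Gaussian single-spike model with i.i.d. coordinates. No complexity hypothesis is used. There are two messages for inference. First, within this class, knowing a fixed centered law of the coordinates does not lower the threshold found by Paul, however sparse that law may be. Second, a single "signal plus noise" observation describes the best coordinatewise performance of the whole class. Procedures with quadratic memory, or with many more passes, are not covered.

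The proof studies the score function of the successive memory states. It uses the standard reduction of streaming to communication (Alon, Matias and Szegedy (1999), Dudeja and Hsu (2024)). Scores of communicated messages were used by Barnes, Han and Özgür (2020), and the identity behind Lemma 2 is familiar from the Föllmer process (see Eldan, Lehec and Shenfeld (2020)). The main new step is Proposition 1. It shows that an arbitrary procedure satisfies the AMP fixed point equation as an inequality, at all times. The information held by the procedure changes in small steps, so it cannot cross a region where this inequality fails.

Section 2 states the results. Section 3 describes the likelihood of the memory states and states Proposition 1. Section 4 deduces Theorems 1 and 2, and Section 5 proves the proposition. Appendix A contains auxiliary estimates, and Appendix B proves Theorems 3 and 4.

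## 2. Discussion of the Results

### 2.1. Model and procedures

Let $\mu$ be a sub-Gaussian law on $\mathbb R$, not a point mass, with second moment one. Let $v\in\mathbb R^N$ have i.i.d. coordinates with law $\mu$. Given $v$, the observations $X_1,\dots,X_n$ are i.i.d. $N(0,\Sigma)$, where

$$\Sigma=I+\frac\theta N vv^\top,\qquad \frac Nn\to\gamma\in(0,\infty).\tag{2}$$

The quantities $\mu$, $\theta>0$ and $\gamma$ are fixed and known. The largest eigenvalue of $\Sigma$ tends to $\ell=1+\theta$.

A *$(P,B)$ procedure* reads $X_1,\dots,X_n$, in this order, $P$ times. It holds a state in $\{0,1\}^B$. Each new state is an arbitrary measurable function of the old state, the current observation, the time, and an independent random seed. The seed is not charged to memory. The output $\widehat v\in\mathbb R^N$ is a function of the final state and the seed. The resource condition is

$$B\ge N,\qquad P^2B=o(N^2).\tag{3}$$

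Memory may be left unused, so smaller memories are included. For example, (3) allows $N^{1.9}$ bits with $N^{0.04}$ passes, or $N\log N$ bits with $N^{0.49}$ passes.

With $z\sim N(0,1)$ independent of $v_1$, define

$$Q(s)=\mathbb E\big[\mathbb E(v_1\mid\sqrt s\,v_1+z)^2\big],\qquad \Gamma(q)=\frac{\theta^2q}{\gamma(1+\theta q)},$$

$$q_*=\inf\{q\ge0: Q(\Gamma(q))<q\},\qquad s_*=\Gamma(q_*).\tag{4}$$

The function $Q$ is continuous and strictly increasing, and $Q(s)=s+o(s)$ at zero when $\mu$ is centered (Guo et al. (2011)). By continuity, $Q(s_*)=q_*$.

### 2.2. Angle with the true eigenvector

**Theorem 1.** *Under (2) and (3), every sequence of $(P,B)$ procedures with nonzero output satisfies*

$$\frac{\langle\widehat v,v\rangle^2}{\|\widehat v\|^2\|v\|^2}\le q_*+o_P(1).$$

When $\mu=N(0,1)$, one has $Q(s)=s/(1+s)$, and $q_*$ is the positive part of (1). For other laws, $q=Q(\Gamma(q))$ can have solutions larger than $q_*$, one of which may describe the Bayes estimator. Theorem 1 rules out all of them.

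A product of the data matrix, or its transpose, with a vector takes one pass. The theorem therefore applies to any iteration that accesses the data through such products, stores $O(N)$ numbers of $O(\log N)$ bits, and runs for $o(\sqrt{N/\log N})$ steps. The updates need not be continuous or coordinatewise.

### 2.3. Comparison with a signal plus noise model

For a bounded Lipschitz loss $\mathcal L:\mathbb R^2\to\mathbb R$, let

$$R_{\mathcal L}(s)=\inf_f\mathbb E\,\mathcal L\big(v_1,f(\sqrt s\,v_1+z)\big).$$

**Theorem 2.** *Assume (2) and (3), and suppose that $\|\widehat v\|^2/N$ is bounded by a constant. Then, for every bounded Lipschitz $\mathcal L$,*

$$\frac1N\sum_{k=1}^N\mathcal L(v_k,\widehat v_k)\ge R_{\mathcal L}(s_*)-o_P(1).$$

Thus the same scalar experiment governs all such losses. For discrete $\mu$ with finite support, this includes the proportion of errors in selecting the nonzero coordinates.

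### 2.4. Attainment of the bounds

Put $f_s(y)=\mathbb E(v_1\mid sv_1+\sqrt s\,z=y)$. The next result is the known analysis of AMP, together with a count of its memory and passes.

**Theorem 3.** *Suppose that each $f_s$ is Lipschitz, as holds when $\mu$ is bounded or Gaussian. Suppose that $\theta$ is a continuity point of the nondecreasing function $\theta\mapsto q_*$. For every $\eta>0$ there are $s\ge s_*-\eta$ and a procedure with $P=O(\log N)$ and $B=O(N\log N)$, whose output $y$ has the following property. The empirical law of $(v_k,\pm y_k)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(v_1,sv_1+\sqrt s\,z)$. The sign is common to all $k$, and is needed only when $\mu$ is symmetric.*

Applying $f_s$ to the coordinates of $y$ gives limiting squared cosine $Q(s)$. Under these assumptions Theorem 1 is therefore sharp, and so is Theorem 2 up to the global sign.

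### 2.5. Phase transition for sparse eigenvectors

**Theorem 4.** *Suppose that $1<\ell<1+\sqrt\gamma$.*

(a) *If $\mu$ is centered and (3) holds, the squared cosine between $\widehat v$ and $v$ tends to zero in probability.*

(b) *Let $\mu$ put mass $1-\alpha$ at zero and $\alpha/2$ at each of $\pm\alpha^{-1/2}$, where $0<\alpha\le1/4$. There is a one-pass procedure with $O(N^2\log N)$ bits whose squared cosine is at least $1-C\sqrt{\alpha\log(1/\alpha)}$ with probability tending to one. Here $C$ depends only on $\ell$ and $\gamma$.*

Part (b) is standard and is included for comparison. For small $\alpha$, one pass with about $N^2$ bits nearly recovers the eigenvector. With $N^{2-\delta}$ bits, $0<\delta\le1$, even $o(N^{\delta/2})$ passes yield no correlation with it.

## 3. Representation of the Likelihood of the Memory States

By conditioning on the seed, it is enough to treat deterministic procedures. Fix an integer $m$ and a number $0<\epsilon<\min\{1/4,\gamma/(3\theta)\}$. Constants $C$ do not depend on $m$ or $N$, while $C_m$ may depend on $m$. Both may depend on $\epsilon$ and on the test functions used below. Bounds are asserted for $N$ large, with $m$ fixed.

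The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Hilbert-Schmidt norm by $\|\cdot\|_{HS}$. For $r\in\mathbb R^N$, put $|r|_p=(N^{-1}\sum_k|r_k|^p)^{1/p}$.

### 3.1. Blocks

After adding fewer than $m$ ignored observations, assume that $n=mb$. Let $\mathbf X_j$ be the $b\times N$ matrix whose rows form the $j$th block of consecutive observations. The procedure makes $T=mP$ visits to blocks. By (3),

$$T^2B=o(N^2),\qquad T=o(\sqrt N).\tag{5}$$

Let $\Pi_t$, $0\le t\le T$, be the list of states at the ends of the first $t$ visits. It takes at most $2^{TB}$ values. Each state is a function of the preceding state and one block. Hence, for suitable sets $A_j^\pi$,

$$\{\Pi_t=\pi\}=\bigcap_{j=1}^m\{\mathbf X_j\in A_j^\pi\}.\tag{6}$$

When $\pi$ is extended by one state, only one of these sets changes. Values of probability zero are discarded.

### 3.2. Conditioning on part of the noise

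Write $\mathbf X_j=\kappa_0u_jv^\top+W_j(1)$, where $\kappa_0=\sqrt{\theta/N}$, $u_j\sim N(0,I_b)$, and the entries of $W_j$ are standard Brownian motions. These variables and $v$ are independent. Let $u$ and $W$ be obtained by stacking the blocks. For a time $\tau\in[\epsilon,2\epsilon]$, to be chosen in Lemma 2, put

$$M_j=\kappa_0u_jv^\top+W_j(\tau),\qquad Z_j=\frac{\mathbf X_j-M_j}{\sqrt{1-\tau}},\qquad \kappa=\frac{\kappa_0}{\sqrt{1-\tau}},\qquad \vartheta=N\kappa^2 .$$

Part of $W(\tau)$ is now used to smooth the law of $v$. Let $z'\sim N(0,I_N)$ be independent of everything else. If $\|u\|^2\le2n$, set

$$g=\frac{\epsilon^2\kappa_0}{\tau}W(\tau)^\top u+\epsilon\Big(1-\frac{\epsilon^2\kappa_0^2\|u\|^2}{\tau}\Big)^{1/2}z'.$$

Otherwise set $g=\epsilon z'$. In both cases $g\sim N(0,\epsilon^2I)$ given $(u,v)$. Put $x=v+g$ and $W'=W(\tau)-\kappa_0ug^\top$, so that

$$M_j=\kappa_0u_jx^\top+W_j'.$$

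Given $u$ with $\|u\|^2\le 2n$, the Gaussian arrays $g$ and $W'$ are uncorrelated. Hence $x$ is conditionally independent of $W'$. Its coordinates are i.i.d. with law $\mu_\epsilon=\mu*N(0,\epsilon^2)$. This law has a smooth density $e^{-U}$ with $U''\le\epsilon^{-2}$.

Let $\mathcal H$ be generated by $(u,v,W(\tau),g)$, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal H,\Pi_t)$. The $Z_j$ are independent standard Gaussian matrices, independent of $\mathcal H$. By (6),

$$\mathbb P(\Pi_t=\pi\mid\mathcal H)=\prod_jL_j^\pi(M_j),\qquad L_j^\pi(M)=\mathbb P(M+\sqrt{1-\tau}\,Z_j\in A_j^\pi).\tag{7}$$

Each $L_j^\pi$ is positive and smooth. Write $L_j$ for $L_j^{\Pi_t}(M_j)$, suppressing $t$.

Let $\partial_k$ denote differentiation in $x_k$ with $u$, $W'$ and $\pi$ held fixed. Put $\sigma_j=\kappa Z_j^\top u_j$. Differentiating the Gaussian density in (7) gives

$$a_{jk}:=\frac{\partial_kL_j}{L_j}=\mathbb E_t\sigma_{jk},\qquad h_{jk}:=\frac{\partial_k^2L_j}{L_j}=\mathbb E_t\sigma_{jk}^2-\kappa^2\|u_j\|^2,\tag{8}$$

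$$\nabla_x^2\log L_j=\operatorname{Cov}(\sigma_j\mid\mathcal H,\Pi_t)-\kappa^2\|u_j\|^2I\succeq-\kappa^2\|u_j\|^2I.\tag{9}$$

Define

$$G=\sum_ja_j,\qquad V_k=\sum_ja_{jk}^2,\qquad y_k=G_k+V_kx_k.$$

Thus $G$ is the score of $\Pi_t$, and $V_k$ measures its information about $x_k$. Put $\widehat x=\widehat v$ when $t=T$, and $\widehat x=0$ otherwise. Let $F_t$ be the empirical law of $(x_k,y_k,V_k,\widehat x_k)$, $1\le k\le N$.

### 3.3. Basic estimates and the main inequality

A statement holds *with overwhelming probability* (w.o.p.) if it holds for all $t\le T$ outside an event of probability $O(N^{-D})$, for every $D$. The quantities estimated below have moments of every order bounded by powers of $N$. Such exceptional events can therefore be dropped from expectations. For the same reason, if $H\le c$ w.o.p., with $c$ nonrandom, then $\mathbb E_tH\le c+N^{-1}$ w.o.p. This follows from Markov's inequality applied to $\mathbb E_t(H-c)_+$.

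For a diagonal $N\times N$ matrix $\Lambda$, put

$$\Delta_j(\Lambda)=N^{-1}\big(Z_j\Lambda Z_j^\top-(\operatorname{tr}\Lambda)I_b\big).$$

The next two lemmas are proved in Appendix A.

**Lemma 1.** *The following hold w.o.p., uniformly in $\tau$ and for all $j$.*

(a) *One has $\|u_j\|^2\le2b$ and $\|v\|^2+\|x\|^2+\|G\|^2+\|Z_j\|^2\le CN$. Moreover,*

$$|a_j|_8\le \frac C{\sqrt m},\qquad |h_j|_4\le \frac Cm,\qquad \Big|\sum_jh_j\Big|_2\le\frac C{\sqrt m},\qquad \max_k(\sigma_{jk}^2+|h_{jk}|)\le C\log^2N.$$

(b) *$\sum_j\|\Delta_j(\Lambda)\|^2\le C$, simultaneously for all diagonal $\Lambda$ with $\|\Lambda\|\le1$.*

(c) *$\kappa\|\mathbb E_tZ_j\|_{HS}+\kappa^2\|\mathbb E_tZ_j^\top Z_j-bI\|_{HS}\le C\sqrt{TB/N}$.*

**Lemma 2.** *Let $\nabla_M$ denote the Jacobian in $M_j$, with $u$ and $\pi$ fixed. There is a nonrandom $\tau\in[\epsilon,2\epsilon]$ such that*

$$\sum_{t\le T}\sum_j\mathbb E\big(\|\nabla_Ma_j\|_{HS}^2+\|\nabla_Mh_j\|_{HS}^2\big)\le C_mTN.$$

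Fix this $\tau$. Let $\Gamma_\epsilon(q)$ be obtained from $\Gamma(q)$ by replacing $\theta$ with $\theta/(1-2\epsilon)$ and $q$ with $(1+\epsilon)(q+\epsilon)$. For $\psi=\psi(x,y,V,\widehat x)$, with subscripts denoting partial derivatives, define

$$\mathcal A\psi=(U'(x)-y+Vx)\psi-\psi_x.$$

**Proposition 1.** *Let $\psi\in C_c^\infty(\mathbb R^4)$ and $\omega\in C_c^\infty(\mathbb R)$, with $0\le\omega\le1$. With probability tending to one, for all $t\le T$,*

$$\Big|\int\mathcal A\psi\,dF_t\Big|\le\frac C{\sqrt m},\tag{10}$$

$$\int\omega(V)\Big[V-\Gamma_\epsilon\Big(\int(x-\mathcal A\psi)^2dF_t\Big)\Big]dF_t\le\frac C{\sqrt m}.\tag{11}$$

## 4. Proof of Theorems 1 and 2

For Theorem 1, rescale the output so that $\|\widehat v\|^2=N$. Suppose that one of the theorems fails. Then, for some $\eta_0>0$ and infinitely many $N$, its bound is violated by at least $\eta_0$ with probability at least $\eta_0$.

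By (4), one can choose $q_1>q_*$, arbitrarily close to $q_*$, with $Q(\Gamma(q_1))<q_1$. Put

$$\Phi_\epsilon(q)=\big(\sqrt{Q(\Gamma_\epsilon(q))}+\epsilon\big)^2.$$

For all sufficiently small $\epsilon$ there is $\eta>0$ such that

$$\Phi_\epsilon(q)<q\qquad\text{for }q_1\le q\le q_1+\eta.\tag{12}$$

Take a countable family of pairs $(\psi,\omega)$ that approximates every admissible pair in $C^1$, with supports in a common compact set. For each $m$, choose $N=N_m\ge m$ and one outcome with the following properties.

- The violation occurs.
- Lemma 1(a) holds, and Proposition 1 holds for the first $m$ pairs.
- One has $|g|_2\le2\epsilon$ and $\big||v|_2-1\big|\le1/m$.
- The empirical law of $x$ is within $1/m$ of $\mu_\epsilon$ in the quadratic Wasserstein distance.

This gives nonrandom laws $F_{m,t}$, $0\le t\le T_m$. They form a tight family by Lemma 1(a). Call $F$ a *limit law* if it is a subsequential weak limit of $F_{m,t_m}$, as $m\to\infty$, for some times $t_m$.

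### 4.1. Structure of the limit laws

Let $\bar x(y,V)$ be the mean of the density proportional to

$$E(x,y,V)=\exp(-U(x)+yx-Vx^2/2).$$

This function is continuous on $\mathbb R\times[0,\infty)$. Put $q(F)=\int\bar x^2dF$.

**Lemma 3.** *Under a limit law $F$, one has $x\sim\mu_\epsilon$ and $\mathbb E(x\mid y,V,\widehat x)=\bar x(y,V)$. The triple $(y,V,\widehat x)$ can be realized as a randomized function of $\sqrt s\,x+z$, where $s=\Gamma_\epsilon(q(F))$. In particular,*

$$q(F)\le\Phi_\epsilon(q(F)).\tag{13}$$

**Proof.** The law of $x$ is $\mu_\epsilon$ by construction. By (10), $\int\mathcal A\psi\,dF=0$ for every $\psi\in C_c^\infty$. Since $\mathcal A\psi=-E^{-1}\partial_x(\psi E)$, the measure $E^{-1}F$ has zero distributional derivative in $x$. Therefore, for some measure $\nu$,

$$dF=e^{yx-Vx^2/2}\,\mu_\epsilon(dx)\,\nu(dy,dV,d\widehat x).\tag{14}$$

This identifies the conditional mean.

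If $H\in L^2(F)$ is orthogonal to every $\mathcal A\psi$, the same argument applied to $H\,dF$ shows that $H$ does not depend on $x$. Orthogonal projection then gives

$$\inf_\psi\int(x-\mathcal A\psi)^2dF\le q(F).$$

One may pass to the limit in (11), since $x^2$ is uniformly integrable. As $\omega$ and $\psi$ are arbitrary, $0\le V\le s$ almost surely.

Let $z''$ be an independent standard normal variable, and set

$$y^+=y+(s-V)x+\sqrt{s-V}\,z''.$$

By (14), the conditional law of $(y,V,\widehat x,y^+)$ given $x$ has density $\exp(y^+x-sx^2/2)$ with respect to a measure $\nu^+$ that does not depend on $x$. Thus $y^+$ is sufficient for $x$.

Since $x\sim\mu_\epsilon$, one has $\int e^{y^+x}d\nu^+=e^{sx^2/2}$ for almost every $x$, and hence for every $x$. The $y^+$ marginal of $\nu^+$ is consequently $N(0,s)$. It follows that $y^+\sim N(sx,s)$ given $x$, which proves the second assertion.

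Finally, represent $x$ as $v_1+g_1$. The observation $\sqrt s\,x+z$ is a noisier version of $\sqrt s\,v_1+z$, and $\mathbb Eg_1^2=\epsilon^2$. The triangle inequality in $L^2$ gives $\sqrt{q(F)}\le\sqrt{Q(s)}+\epsilon$. $\square$

### 4.2. Crossing the fixed point

By (12) and (13), no limit law has $q(F)\in[q_1,q_1+\eta]$. Choose $K$ with $\int(x^2-K)_+d\mu_\epsilon\le\eta$, and put

$$J(F)=\int\min(\bar x^2,K)\,dF.$$

This functional is weakly continuous. For limit laws, Jensen's inequality gives $J(F)\le q(F)\le J(F)+\eta$.

At time zero all $a_j$ vanish, so $J(F_{m,0})\le Q(0)\le q_*<q_1$. From time $t-1$ to time $t$, only one $a_j$ changes. By Lemma 1(a), the vectors $y$ and $V$ then change by at most $C/\sqrt m$ in the norm $|\cdot|_1$.

Suppose that $J(F_{m,T_m})\ge q_1$ for infinitely many $m$. Let $t_m$ be the first time at which $J\ge q_1$. Along a subsequence, $F_{m,t_m-1}$ and $F_{m,t_m}$ have the same limiting $(y,V)$ marginal. The resulting limit law has $J(F)=q_1$, and so $q(F)\in[q_1,q_1+\eta]$. This is impossible.

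Hence any limit $F$ of the final laws $F_{m,T_m}$ has $q(F)\le q_1+\eta$, and therefore $q(F)<q_1$.

For Theorem 1, uniform integrability of $x^2$ gives, along the subsequence,

$$N^{-1}\langle\widehat v,x\rangle\to\int\widehat x\,x\,dF=\int\widehat x\,\bar x\,dF.$$

The last integral has absolute value at most $\sqrt{q_1}$. Since $|x-v|_2\le2\epsilon$, the absolute cosine has upper limit at most $\sqrt{q_1}+2\epsilon$.

For Theorem 2, Lemma 3 gives

$$\liminf\frac1N\sum_k\mathcal L(v_k,\widehat v_k)\ge\int\mathcal L(x,\widehat x)\,dF-2\epsilon\operatorname{Lip}(\mathcal L)\ge R_{\mathcal L}(\Gamma_\epsilon(q_1))-3\epsilon\operatorname{Lip}(\mathcal L).$$

The function $R_{\mathcal L}$ is nonincreasing. It is continuous because the law of $(v_1,\sqrt s\,v_1+z)$ is continuous in total variation. Taking $q_1$ close to $q_*$, and then $\epsilon$ small, contradicts the violation in either case. $\square$

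## 5. Proof of Proposition 1

Call a family $(R_t)_{t\le T}$ *negligible* if $|R_t|\le o(N)+R_t'$, where the first term is nonrandom and $\sum_t\mathbb E(R_t')^2=o(N^2)$. This property is preserved by $\mathbb E_t$, and it implies $\max_t|R_t|=o_P(N)$.

Call $r\in\mathbb R^N$ *regular* if it is a function of $(u,W',x,\Pi_t)$, smooth in $x$, such that

$$\|r\|^2\le C_mN\ \text{ w.o.p.},\qquad \sum_t\mathbb E\|\nabla_xr\|_{HS}^2\le C_mTN.\tag{15}$$

Since $\|\nabla_xa_j\|_{HS}\le\kappa_0\|u_j\|\|\nabla_Ma_j\|_{HS}$, Lemmas 1 and 2 show that $a_j$ is regular. So are $h_j$ and $x$. A fixed smooth function with bounded first derivatives, applied coordinatewise to regular vectors, gives a regular vector. For regular $r$, (5) shows that

$$\sqrt{TB/N}\,\|\nabla_xr\|_{HS}\quad\text{is negligible}.\tag{16}$$

The memory bound enters through (16) and Lemma 1(c).

### 5.1. Integration by parts

Put $\psi_k=\psi(x_k,y_k,V_k,\widehat x_k)$, $\Psi=\operatorname{diag}(\psi_k)$ and $\Omega=\operatorname{diag}(\omega(V_k))$. Compact support in $V$ bounds every $a_{jk}$, so the vectors $(\psi_k)$, $\Psi a_j$ and $\Omega a_j$ are regular. Define

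$$w_k=\psi_k(U'(x_k)-G_k)-\partial_k\psi_k.$$

By (8),

$$\partial_kV_k=2\sum_ja_{jk}(h_{jk}-a_{jk}^2),\qquad \partial_ky_k=\sum_jh_{jk}+x_k\partial_kV_k.$$

With $\psi$ and its derivatives evaluated at coordinate $k$, this gives

$$w_k=\mathcal A\psi-\psi_y\sum_jh_{jk}-(x_k\psi_y+\psi_V)\,\partial_kV_k.\tag{17}$$

Lemma 1(a) and Hölder's inequality imply, w.o.p.,

$$|w-\mathcal A\psi|_2\le C/\sqrt m,\qquad |w|_2\le C.\tag{18}$$

**Lemma 4.** (a) *If $r$ is regular, then $\langle r,w\rangle-\sum_k\psi_k\partial_kr_k$ is negligible.*

(b) *Let $r$ satisfy (15), but allow it to depend also on $\mathbf X_j$, which is held fixed in derivatives. Then $\langle r,w+\Psi(a_j-\sigma_j)\rangle-\sum_k\psi_k\partial_kr_k$ is negligible.*

**Proof.** Let $e^{-H}$ be a smooth probability density and $\phi$ a smooth vector field. Put $\mathcal D\phi=\langle\phi,\nabla H\rangle-\operatorname{div}\phi$. For compactly supported $\phi$, two integrations by parts give

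$$\mathbb E(\mathcal D\phi)^2=\mathbb E\big[\phi^\top(\nabla^2H)\phi+\operatorname{tr}(\nabla\phi\,\nabla\phi)\big].$$

If $\nabla^2H\preceq CI$, a cutoff and Fatou's lemma give, for every smooth $\phi$,

$$\mathbb E(\mathcal D\phi)^2\le\mathbb E\big(C\|\phi\|^2+\|\nabla\phi\|_{HS}^2\big).\tag{19}$$

For (a), use the conditional density of $x$ given $(u,W',\Pi_t)$, on $\|u\|^2\le2n$. By (7), $\nabla H=U'(x)-G$.

For (b), condition also on $\mathbf X_j$. The factor $L_j$ is then replaced by $\exp(-\|Z_j\|_{HS}^2/2)$, and

$$\partial_kZ_j=-\kappa u_j\mathbf e_k^\top,\qquad \nabla H=U'(x)-G+a_j-\sigma_j,\tag{20}$$

where $\mathbf e_k$ is the $k$th coordinate vector. In both cases, (9) gives $\nabla^2H\preceq(\epsilon^{-2}+\kappa^2\|u\|^2)I\preceq CI$.

Choose a smooth $\chi$ with $\chi(z)=z$ for $|z|\le N^{1/4}$, $|\chi(z)|\le\min(|z|,2N^{1/4})$ and $|\chi'|\le1$. For $\phi_k=\psi_k\chi(r_k)$, (15) and (19) give

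$$\sum_t\mathbb E(\mathcal D\phi)^2\le C_mTN^{3/2}=o(N^2).$$

Without the truncation $\chi$, $\mathcal D\phi$ would be the expression in the lemma. The truncation affects at most $C_m\sqrt N$ coordinates, w.o.p. The coordinates of $w$ and of $\Psi(a_j-\sigma_j)$ are bounded by $C_m\log^2N$, w.o.p. By the Cauchy-Schwarz inequality, the difference is at most

$$C_mN^{3/4}\log^2N+C_mN^{1/4}\|\nabla_xr\|_{HS}.$$

This is negligible by (5) and (15). $\square$

Taking $r=(1,\dots,1)^\top$ in part (a), and using (18), proves (10).

### 5.2. Three identities for one block

Put

$$\beta_j=m^{-1/2}+\big(\mathbb E_t\|\Delta_j(\Psi)\|^2\big)^{1/2}+\big(\mathbb E_t\|\Delta_j(\Omega)\|^2\big)^{1/2}.$$

Lemma 1(b) gives $\sum_j\beta_j^2\le C$, w.o.p. Hence

$$\beta_j\le C,\qquad \sum_jb\beta_j\le CN/\sqrt m.\tag{21}$$

Let $\mathcal E_j$ denote any term whose absolute value is at most $Cb\beta_j$ plus a negligible term.

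Fix $j$, and write $u,Z,a,\sigma$ for $u_j,Z_j,a_j,\sigma_j$ in the rest of this section. Define

$$d=\kappa Z(w+\Psi a).$$

Apply Lemma 4(b) to $\kappa Z^\top f$, where either $f=u$, or $f=\kappa Zr$ with $r$ regular. By (20), its Jacobian is $-\kappa^2\langle u,f\rangle I+\kappa Z^\top\nabla_xf$. Here $\nabla_xf=0$ in the first case, and $\nabla_xf=\kappa Z\nabla_xr-\kappa^2ur^\top$ in the second. Thus (15) holds, and

$$\langle f,d\rangle-\vartheta\langle f,\Delta_j(\Psi)u\rangle-\kappa\operatorname{tr}(\Psi Z^\top\nabla_xf)\quad\text{is negligible}.\tag{22}$$

The choice $f=u$ gives the first identity,

$$\mathbb E_t\langle u,d\rangle=\mathcal E_j.\tag{23}$$

For $f=\kappa Zr$, the trace term in (22) equals

$$\kappa^2\operatorname{tr}(\Psi Z^\top Z\nabla_xr)-\kappa^2\langle r,\Psi\sigma\rangle.$$

The second term is bounded, w.o.p. The matrices $\Psi$ and $\nabla_xr$ are fixed under $\mathbb E_t$. By Lemma 1(c) and (16), $Z^\top Z$ can be replaced by $bI$ under $\mathbb E_t$, with negligible error. Lemma 4(a) then gives the second identity: up to a negligible term,

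$$\big|\mathbb E_t\langle\kappa Zr,d\rangle-\kappa^2b\langle r,w\rangle\big|\le C\sqrt b\,\beta_j\big(\mathbb E_t\|\kappa Zr\|^2\big)^{1/2}.\tag{24}$$

The third identity comes from varying $u$. Hold fixed $v$, $W(\tau)$, the other $u_i$, $\mathbf X_j$ and $\Pi_t$. The vector $r=\Omega a$ is a function of these variables and $u$, and does not involve $g$. The conditional density of $u$ is Gaussian, with

$$\nabla H=u-\kappa Zv,\qquad \nabla^2H=(1+\kappa^2\|v\|^2)I.$$

Moreover,

$$\|\nabla_ur\|_{HS}\le C\big(\kappa\|\mathbb E_tZ\|_{HS}+\kappa_0\|v\|\|\nabla_Ma\|_{HS}\big).$$

Since $\kappa\|\mathbb E_tZ\|_{HS}\le C\sqrt N$ w.o.p., (15) and (16) also hold with $\nabla_u$ in place of $\nabla_x$.

Apply (19) to $\phi=\kappa Zr$, whose Jacobian is $\kappa Z\nabla_ur-\kappa^2\langle v,r\rangle I_b$. It follows that

$$\langle\kappa Zr,u-\kappa Zv\rangle-\kappa\operatorname{tr}(Z\nabla_ur)+\kappa^2b\langle v,r\rangle$$

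is negligible. The conditional expectation of the trace term is negligible by Lemma 1(c). The last term is $O(b/\sqrt m)$, because $\|r\|\le C\sqrt{N/m}$. Therefore

$$\mathbb E_t\langle\kappa Z\Omega a,\,u-\kappa Zv\rangle=\mathcal E_j.\tag{25}$$

### 5.3. Proof of (11)

The vectors $x,v,g,u$ are independent of $Z$. Each of

$$\|\kappa Zx\|^2-\kappa^2b\|x\|^2,\qquad \|\kappa Zg\|^2-\vartheta b\epsilon^2,\qquad \langle u,\kappa Zv\rangle,\qquad \|u\|^2-b\tag{26}$$

has second moment $O(N)$, and is therefore negligible. Also $\|\kappa Zx\|$ and $\|\kappa Z\Omega a\|$ are at most $C\sqrt b$, w.o.p. Taking $r=x$ and $r=\Omega a$ in (24) gives

$$\mathbb E_t\langle\kappa Zx,d\rangle=\kappa^2b\langle x,w\rangle+\mathcal E_j,\qquad \mathbb E_t\langle\kappa Z\Omega a,d\rangle=\mathcal E_j.\tag{27}$$

To compute $\mathbb E_t\|d\|^2$, approximate $w+\Psi a$ by a regular vector. By (17), $w_k$ is affine in $h_{1k},\dots,h_{mk}$. Its coefficients are smooth, compactly supported functions of $(x_k,a_{1k},\dots,a_{mk},\widehat x_k)$, and those multiplying the $h_{ik}$ are bounded by $C$. Replace each $h_{ik}$ in $w+\Psi a$ by $\sin h_{ik}$, and call the result $r$. This vector is regular, and

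$$|r-w-\Psi a|_2\le C\sum_i|h_i|_4^2\le C/m.$$

Consequently $\|\kappa Zr-d\|\le C\sqrt{b/m}$ and $|r-w|_2\le C/\sqrt m$. With $D^2=\mathbb E_t\|d\|^2$, (24) yields

$$\big|D^2-\kappa^2b\|w\|^2\big|\le C\sqrt b\,\beta_jD+\mathcal E_j.$$

This first shows that $D^2$ is at most $Cb$ plus a negligible term. Using $2\sqrt b\,D\le b+D^2$, it then gives

$$\mathbb E_t\|d\|^2=\kappa^2b\|w\|^2+\mathcal E_j.\tag{28}$$

Put $\rho=|x-w|_2^2$ and $\rho'=(1+\epsilon)(\rho+\epsilon)$. By (26)-(28),

$$\mathbb E_t\|\kappa Zx-d\|^2=\vartheta b\rho+\mathcal E_j.$$

Let $e=\kappa Zv-d$. Then $\|e\|^2\le(1+\epsilon)\|\kappa Zx-d\|^2+(1+\epsilon^{-1})\|\kappa Zg\|^2$. Together with (23) and (25)-(27), this gives

$$\mathbb E_t\|e\|^2\le\vartheta b\rho'+\mathcal E_j,\qquad \mathbb E_t\langle u,e\rangle=\mathcal E_j,\qquad \mathbb E_t\langle\kappa Z\Omega a,u-e\rangle=\mathcal E_j.$$

Set $\widehat u=(\vartheta\rho'u+e)/(1+\vartheta\rho')$. This vector plays the part of the AMP estimate of the principal component scores. The last display implies

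$$\mathbb E_t\|\widehat u\|^2\le b\,\frac{\vartheta\rho'}{1+\vartheta\rho'}+\mathcal E_j,\qquad \mathbb E_t\langle\kappa Z\Omega a,u-\widehat u\rangle=\mathcal E_j.\tag{29}$$

Let $\bar\omega=N^{-1}\operatorname{tr}\Omega$. By the definition of $\Delta_j$,

$$\|\kappa\Omega^{1/2}Z^\top\widehat u\|^2\le\vartheta\big(\bar\omega+\|\Delta_j(\Omega)\|\big)\|\widehat u\|^2.$$

Since $a=\mathbb E_t\kappa Z^\top u$, (29) and two applications of the Cauchy-Schwarz inequality give

$$\langle\Omega a,a\rangle=\mathbb E_t\langle\Omega a,\kappa Z^\top\widehat u\rangle+\mathcal E_j\le\langle\Omega a,a\rangle^{1/2}\big[\vartheta(\bar\omega+\beta_j)\,\mathbb E_t\|\widehat u\|^2\big]^{1/2}+\mathcal E_j.$$

The arithmetic-geometric mean inequality and (29) now yield

$$\sum_k\omega(V_k)a_{jk}^2\le\bar\omega\,b\,\frac{\vartheta^2\rho'}{1+\vartheta\rho'}+\mathcal E_j.$$

Sum over $j$, divide by $N$, and use (21). Since $mb/N\to1/\gamma$ and $\vartheta\le\theta/(1-2\epsilon)$,

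$$\int\omega(V)\,[V-\Gamma_\epsilon(\rho)]\,dF_t\le C/\sqrt m+o_P(1),$$

uniformly in $t$. By (18), $\rho$ is within $C/\sqrt m$ of $\int(x-\mathcal A\psi)^2dF_t$. As $\Gamma_\epsilon$ is Lipschitz, (11) follows. $\square$

## Appendix A

### A.1. Proof of Lemma 1

**Part (a).** The bounds on $u_j,v,x$ and $Z_j$ are standard concentration inequalities. Given $u$ with $\|u_j\|^2\le2b$, the $\sigma_{jk}$ are independent centered Gaussian variables with variances $\kappa^2\|u_j\|^2\le C/m$. Put $\xi_{jk}=\sigma_{jk}^2-\kappa^2\|u_j\|^2$. Moment inequalities for averages over $k$ give, w.o.p.,

$$|\sigma_j|_8\le\frac C{\sqrt m},\qquad \Big|\sum_j\sigma_j\Big|_2\le C,\qquad |\xi_j|_4\le\frac Cm,\qquad \Big|\sum_j\xi_j\Big|_2\le\frac C{\sqrt m}.$$

Also $\max_k|\sigma_{jk}|\le\log N$, w.o.p. Now apply $\mathbb E_t$, Jensen's inequality and (8).

**Part (b).** By convexity it suffices to consider the $2^N$ diagonal matrices with entries $\pm1$. For one such $\Lambda$, Bernstein's inequality and a $1/4$-net of the unit sphere give

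$$\mathbb P(\|\Delta_j(\Lambda)\|>z)\le2\cdot9^b\exp\{-cN\min(z,z^2)\}.$$

On the event in (a), all $\|\Delta_j(\Lambda)\|$ are at most a constant $C_1$. The variables $D_j=\min(\|\Delta_j(\Lambda)\|,C_1)$ are independent. They satisfy $\mathbb E\exp(c_1ND_j^2)\le3\cdot9^b$ for some $c_1>0$ not depending on $m$. Thus

$$\mathbb P\Big(\sum_jD_j^2>C\Big)\le3^m9^ne^{-c_1CN}.$$

A union bound over $\Lambda$ proves the claim when $C$ is large.

**Part (c).** Since $\Pi_t$ has at most $2^{TB}$ values, $\prod_jL_j\ge2^{-TB}e^{-N}$ with probability at least $1-e^{-N}$. The conditional law of $Z_j$ is the standard Gaussian law conditioned on a set of probability $L_j$. Its relative entropy is therefore at most $2TB$.

By Talagrand (1996), a law with relative entropy $h$ with respect to the standard Gaussian law can be coupled with it at mean squared distance at most $2h$. Let $Z'$ be a standard Gaussian matrix so coupled with $Z_j$. Then $\mathbb E_t\|Z_j-Z'\|_{HS}^2\le4TB$, which bounds $\|\mathbb E_tZ_j\|_{HS}$. For the second term, use

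$$\|Z_j^\top Z_j-Z'^\top Z'\|_{HS}\le(\|Z_j\|+\|Z'\|)\,\|Z_j-Z'\|_{HS},$$

the Cauchy-Schwarz inequality, and $\mathbb E_t\|Z_j\|^2\le CN$ w.o.p. $\square$

### A.2. Proof of Lemma 2

Fix $u,v,\pi,j,k$. Let $L=L_j^\pi$, and let $L'$ be $\partial_kL$ or $\partial_k^2L$. The operator $\partial_k$ differentiates in the direction $\kappa_0u_j\mathbf e_k^\top$, which does not depend on $\tau$. As functions of $(\tau,M_j)$, both $L$ and $L'$ solve the backward heat equation. Hence

$$\Big(\partial_\tau+\tfrac12\operatorname{tr}\nabla_M^2\Big)\frac{(L')^2}{L}=L\,\Big\|\nabla_M\frac{L'}L\Big\|^2.$$

By the Cauchy-Schwarz inequality, $(L')^2/L$ is bounded for $\tau\le1/2$. Itô's formula, with localization, gives

$$\int_\epsilon^{2\epsilon}\mathbb E\Big[L\Big\|\nabla_M\frac{L'}L\Big\|^2\,\Big|\,u,v\Big]d\tau\le\mathbb E\Big[\frac{(L')^2}L\,\Big|\,u,v\Big]_{\tau=2\epsilon}.$$

Multiply by $\prod_{i\ne j}\mathbb P(\mathbf X_i\in A_i^\pi\mid u,v)$, sum over $\pi$ and $k$, and average over $(u,v)$. The blocks are conditionally independent, so

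$$\int_\epsilon^{2\epsilon}\mathbb E\big(\|\nabla_Ma_j\|_{HS}^2+\|\nabla_Mh_j\|_{HS}^2\big)d\tau\le\mathbb E\big(\|a_j\|^2+\|h_j\|^2\big)\Big|_{\tau=2\epsilon}\le CN.$$

The last inequality follows from (8). Sum over $j$ and $t$, and choose $\tau$ at which the integrand is at most its average. $\square$

## Appendix B

### B.1. Proof of Theorem 3

The following state evolution theorem is used (Bayati and Montanari (2011), Fletcher and Rangan (2018)). Let $\mathbf X$ be the $n\times N$ data matrix. Let $y^0=s_0v+\sqrt{s_0}\,\zeta$, where $\zeta\sim N(0,I_N)$ is independent of $(v,\mathbf X)$. Put $q_i=Q(s_i)$, $s_{i+1}=\Gamma(q_i)$, $\widehat u^{-1}=0$, and

$$\widehat v^i=f_{s_i}(y^i),\qquad \widehat u^i=\frac{\kappa_0\mathbf X\widehat v^i-\theta(1-q_i)\widehat u^{i-1}}{1+\theta q_i},\qquad y^{i+1}=\kappa_0\mathbf X^\top\widehat u^i-\frac{\theta\,\widehat v^i}{\gamma(1+\theta q_i)}.$$

If the $f_{s_i}$ are Lipschitz, then for fixed $i$ the empirical law of $(v_k,y_k^i)$ converges in probability, in the quadratic Wasserstein distance, to that of $(v_1,s_iv_1+\sqrt{s_i}\,z)$. Since the maps are Lipschitz, an error of norm $o_P(\sqrt N)$ in $y^0$ has no effect. Each iteration takes one pass and stores $O(N)$ numbers.

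Set aside a fraction $\delta$ of the observations, and run the iteration on the rest, with $\gamma$ replaced by $\gamma'=\gamma/(1-\delta)$. Put $\theta'=(1-\delta)\theta$. For $q>0$, the map $\Gamma$ for $(\theta,\gamma')$ strictly exceeds the map for $(\theta',\gamma)$. By monotonicity, if $q_0>0$, then $s_i\ge s_*(\theta')$ after finitely many steps. For small $\delta$, continuity at $\theta$ gives $s_*(\theta')\ge s_*-\eta$.

It remains to find a starting point. If $\mu$ is not centered, take $s_0=0$. If $q_*(\theta')=0$, output zero. In the remaining case, the expansion of $Q$ at zero forces $(\theta')^2\ge\gamma$, so $\theta^2>\gamma'$.

The retained data then have a spectral gap, and their leading eigenvector has limiting squared cosine $q_{\rm pca}>0$, given by (1) with $\gamma'$. See Baik and Silverstein (2006), Paul (2007) and, for general $\gamma'$, Benaych-Georges and Nadakuditi (2012). From a random start, $O(\log N)$ power iterations give a unit vector $p$ with $\langle p,v\rangle^2/N\to q_{\rm pca}$.

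Let $\mathbf X'$ contain the observations set aside. Put $s_0=\delta\,\Gamma(q_{\rm pca})$, with the original $\gamma$, and

$$y^0=\sqrt{s_0}\,(I-pp^\top)\frac{\mathbf X'^\top\mathbf X'p}{\|\mathbf X'p\|}+s_0\sqrt{Nq_{\rm pca}}\;p.$$

The noise of $\mathbf X'$ orthogonal to $p$ is independent of $\mathbf X'p$. The law of large numbers therefore gives

$$y^0=\pm s_0v+\sqrt{s_0}\,\zeta+o_P(\sqrt N),$$

where $\zeta$ is standard Gaussian and independent of $v$ and the retained data. If $\mu$ is asymmetric, the empirical law of $y^0$ identifies the sign. If $\mu$ is symmetric, the iteration commutes with a change of sign.

All numbers and amplification factors in these computations are $N^{O(1)}$ with probability tending to one. Hence $O(\log N)$ bits per stored number suffice. $\square$

### B.2. Proof of Theorem 4

For (a), $Q(\Gamma(q))=(\theta^2/\gamma)q+o(q)<q$ for all small $q>0$. Thus $q_*=0$, and Theorem 1 applies.

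For (b), store the sample covariance matrix $\mathbf S$ with $O(\log N)$ bits per entry. Maximize $p^\top\mathbf Sp$ over unit vectors with at most $2\alpha N$ nonzero coordinates. Bernstein's inequality, a net on each support, and a union bound give

$$\sup_p|p^\top(\mathbf S-\Sigma)p|\le C\sqrt{\alpha\log(1/\alpha)}$$

with probability tending to one. With probability tending to one, $v/\|v\|$ is among the competing vectors. Comparing it with the maximizer $\widehat p$ gives

$$\frac{\theta\|v\|^2}{N}\Big(1-\frac{\langle\widehat p,v\rangle^2}{\|v\|^2}\Big)\le2C\sqrt{\alpha\log(1/\alpha)}+o(1),$$

which proves the claim. $\square$
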